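\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[a4paper,margin=1in]{geometry}
\newcommand{\nil}{\mathit{nil}}
\newcommand{\Elt}{\mathit{Elt}}
\newcommand{\Ring}{\mathit{Ring}}
\newcommand{\Red}{\textsf{[Reduce]}}
\newcommand{\Der}{\textsf{[Derive]}}
\newcommand{\Sim}{\textsf{[Simplify]}}
\newcommand{\id}[1]{\langle #1\rangle}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathbb F}

\begin{document}

\title{Homogeneous Circular Induction is Complete for Linear but not for Quadratic Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Circular induction discovers lemmas by simplifying a goal with the frozen hypotheses before the goal is frozen in its turn. We show how far this mechanism reaches for polynomial identities between structurally recursive functions into a commutative ring, with equational deduction as basic entailment. If the recursion does not increase degrees, in particular if it is linear, then every valid identity has a circular proof, on lists and on mutually recursive trees. This cannot be extended to quadratic recursion by simplifications that keep goals homogeneous, as rewriting and Gr\"obner reduction do. We construct an identity on lists that has no such circular proof, although ordinary induction proves it without a lemma. Simplification itself is indispensable. With it, the $k$-th Newton identity is proved in $k$ derivation steps, while an induction scheme using only quantifier-free instances of this identity needs $2^k-1$ hypotheses.
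\end{abstract}

\pagestyle{plain}

\section{Introduction}

Circular induction, introduced by Lucanu, Ro\c{s}u, Goriac and Caltais~\cite{ci}, proves an equation by splitting a variable into constructor cases. The equation is kept as a frozen hypothesis, which applies to later incarnations of that variable. No lemma is supplied, yet lemmas appear: a new goal is simplified with the old hypotheses, and it is the simplified goal that is frozen next. This is how commutativity of addition is proved in~\cite{ci}.

We illustrate the mechanism on lists whose elements $a$ have values $v(a)$ in a ring. Let $e_1,e_2,p_1,p_2$ be $0$ on the empty list, and let
\begin{align*}
e_1(a:l)&=e_1(l)+v(a), & e_2(a:l)&=e_2(l)+v(a)\,e_1(l),\\
p_1(a:l)&=p_1(l)+v(a), & p_2(a:l)&=p_2(l)+v(a)^2.
\end{align*}
The second Newton identity says that $\nu_2=2e_2-e_1p_1+p_2$ vanishes on every list. The case $l=a_1:l_1$ gives the goal
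\[
\nu_2(l_1)+v(a_1)\bigl(e_1(l_1)-p_1(l_1)\bigr)=0.
\]
The frozen hypothesis removes the first summand. What remains is a new lemma. One more derivation reproduces this lemma for the tail of $l_1$, and the proof is finished.

No proof system captures all inductive equalities, as~\cite{ci} observes. This leaves open what the mechanism achieves on a tame class. In this paper we study polynomial identities between structurally recursive functions, with equational deduction from the commutative ring axioms as basic entailment. We obtain three results.

\begin{enumerate}
\item If the defining equations do not increase the weighted degree in the recursive calls, then every valid goal has a circular proof (Theorem~\ref{thm:complete}). This includes all linear recursion, with coefficients depending polynomially on the stored elements.
\item There is a quadratic recursion on lists, with three functions, and a valid goal that has no circular proof in which the goals stay homogeneous (Theorem~\ref{thm:fail}). Thus no orientation of the hypotheses, no rewriting strategy and no Gr\"obner basis computation leads to a proof. The goal follows by ordinary structural induction and one case distinction.
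\item Without simplification, the identity $\nu_2=0$ has no circular proof. Admitting other quantifier-free instances of the goal as hypotheses repairs this only at an exponential price. The $k$-th Newton identity needs $2^k-1$ of them, whatever the well-founded order, and this number suffices (Theorem~\ref{thm:newton}).
\end{enumerate}

The first two results place the limit of homogeneous circular induction on lists exactly between degrees one and two (Corollary~\ref{cor:limit}). The second also covers many inhomogeneous simplifications. After $n$ derivations the unsimplified goal has degree $2^n$, and we exclude every proof that does not at some point introduce a monomial of degree at most $n/2$. We do not settle whether such steps can help.

The paper is organized as follows. Section~\ref{sec:prelim} fixes the specifications and the proof system. Section~\ref{sec:complete} proves completeness, and Section~\ref{sec:fail} treats the failing example. Section~\ref{sec:newton} contains the lower bound on the number of hypotheses. Section~\ref{sec:related} compares the results with earlier work, and Section~\ref{sec:concl} concludes.

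\section{Preliminaries}\label{sec:prelim}

We assume familiarity with many-sorted equational logic and polynomial ideals. The ideal generated by a set $H$ is written $\id H$, and a homogeneous polynomial is called a \emph{form}.

\subsection{Polynomial Specifications}

We use a sort $\Ring$ with the equations of commutative rings with unit, and a parameter sort $\Elt$ with finitely many \emph{attributes} $\Elt\to\Ring$. There are finitely many inductive sorts, all inhabited, and finitely many free constructors. Each argument of a constructor has an inductive sort or the sort $\Elt$.

\begin{definition}
A \textbf{polynomial specification} adds finitely many operations $f:s\to\Ring$ on inductive sorts $s$. A \textbf{call} is such an operation applied to a variable, and a \textbf{parameter} is an attribute applied to a variable. For each $f$ and each constructor $c$ of its sort there is one equation
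\[
f(c(y_1,\dots,y_m))=p_{f,c},
\]
where $p_{f,c}$ is an integer polynomial in calls and parameters on $y_1,\dots,y_m$.
\end{definition}

A \emph{goal} is an equation $p=0$, where $p$ is an integer polynomial in calls and parameters, together with a finite set of variables containing those of $p$. We identify the goal with $p$. Degrees always count calls only. A goal is \emph{valid} if it evaluates to the zero polynomial whenever its inductive variables are replaced by constructor terms whose variables have sort $\Elt$.

\begin{definition}
A polynomial specification is \textbf{non-expanding} if its operations can be given positive integer weights such that the weighted degree of each $p_{f,c}$ is at most the weight of $f$.
\end{definition}

Linear and affine recursion is non-expanding, with all weights equal to $1$. This covers Horner evaluation, continuants, products of matrices, and sizes and path lengths of trees. Weights also admit definitions such as $e_j(l_1;l_2)=\sum_i e_i(l_1)e_{j-i}(l_2)$ on lists built by concatenation. Our two running examples use lists with the constructors $\nil$ and $a:l$.

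\begin{example}\label{ex:newton}\textit{(Newton identities)}\\
The specification $\mathit{NEWTON}_k$ has one attribute $v$ and operations $e_j,p_j$ for $1\le j\le k$. All of them are $0$ on $\nil$, and, with $e_0=1$,
\[
e_j(a:l)=e_j(l)+v(a)\,e_{j-1}(l),\qquad p_j(a:l)=p_j(l)+v(a)^j .
\]
Put $\nu_j=j\,e_j+\sum_{i=1}^j(-1)^ie_{j-i}\,p_i$, so that $\nu_0=0$. The goal is $\nu_k(l)$.
\end{example}

\begin{example}\label{ex:square}\textit{(A quadratic recursion)}\\
The specification $\mathit{SQUARE}$ has attributes $u_1,u_2,w_1,w_2$ and operations $f_0,f_1,f_2$. All three are $0$ on $\nil$, and
\[
f_0(a:l)=t^2,\qquad f_1(a:l)=u_1(a)\,t^2,\qquad f_2(a:l)=u_2(a)\,t^2,
\]
where $t=w_1(a)f_1(l)+w_2(a)f_2(l)$. The goal is $f_0(l)$. It holds for lists of length at most one, and
\[
f_0(a:b:l)=\bigl(w_1(a)u_1(b)+w_2(a)u_2(b)\bigr)^2\,f_0(b:l)^2 .
\]
Hence it follows by structural induction on the goal itself, with a case distinction on the tail.
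\end{example}

\subsection{Circular Induction with Simplification}

Inside a proof all variables are frozen, that is, treated as constants. Calls and parameters on frozen variables can take arbitrary values in any commutative ring: interpret the inductive sorts by constructor terms over these constants, and extend the operations by their equations. Therefore $p$ follows from frozen hypotheses $H$ by equational deduction if and only if $p\in\id H$.

\begin{definition}\label{def:system}
A \textbf{circular proof} is a finite tree of goals built with the following rules, all of whose leaves are closed.
\begin{itemize}
\item[] \Red{} closes the goal $p$ if $p\in\id H$.
\item[] \Der{} chooses an inductive variable $y$ and replaces $p$ by the goals $p[c(y_1,\dots,y_m)/y]$, one for each constructor $c$ of its sort, evaluated by the defining equations. The fresh variables $y_j$ replace $y$ and are called its children.
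\item[] \Sim{} replaces $p$ by a goal $p'$ over the same variables such that $\id{H,p}=\id{H,p'}$.
\end{itemize}
The set $H$ depends on the node. It consists of the goals $g[y'/y]$ such that $g$ was derived on $y$ earlier on the branch, $y'$ is a proper descendant of $y$ of the same sort, and all variables of $g[y'/y]$ are variables of the current goal. A proof is \textbf{homogeneous} if all its goals are forms in the calls.
\end{definition}

The system is sound, since each \Der{} is an induction on $y$ along the subterm order with the other variables fixed.

The first two rules are those of the extended system of~\cite{ci}, with one variable split at a time as in its examples. The third makes explicit the rewriting of goals used in those examples, and also covers cancellation of a common summand. It permits every replacement of a goal by one equivalent equation. It does not permit generalization.

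\begin{remark}
The extended system of~\cite{ci} also keeps hypotheses about variables that have already been split, including $g$ itself. We omit these, because under equational deduction they prove $1=0$: add a dummy variable and derive on it. Our unprovability results hold with them as well. These results concern goals with one list variable, on the branch that always takes the case $a:l$. There, renaming all earlier list variables to the current one fixes the goal and maps the extra hypotheses into $H$.
\end{remark}

\section{Non-Expanding Recursion Needs No Supplied Lemmas}\label{sec:complete}

Consider first a linear goal over a linear recursion on lists. The goal is a row vector of coefficients. \Der{} multiplies it by a matrix that depends on a fresh element, and \Sim{} may subtract multiples of earlier vectors. Since each step brings new parameters, the coefficient ring grows and Hilbert's basis theorem does not force the process to stop. We describe the situation as a game.

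\begin{definition}
The \textbf{matrix game} of dimension $d$ over a commutative ring $K$ starts from the $d\times d$ identity matrix $Y_0$. In step $n\ge1$ an opponent reveals a $d\times d$ matrix $M_n$ over $K$. We then choose scalars $\lambda_{n,0},\dots,\lambda_{n,n-1}\in K$ and put
\[
Y_n=Y_{n-1}M_n-\sum_{i<n}\lambda_{n,i}Y_i .
\]
We win when $Y_n=0$.
\end{definition}

If the same scalars are used from another starting matrix $X$, the play is $X,XY_1,XY_2,\dots$ A strategy can therefore be run inside a longer play. Let $N_0=0$ and $N_d=(N_{d-1}+1)^2$, so that $N_d+1<2^{2^d}$.

\begin{lemma}\label{lem:game}\textbf{(winning the matrix game)}\\
There is a strategy, using only ring operations, that achieves $Y_{N_d}=0$.
\end{lemma}

\begin{proof}
We use induction on $d$, the case $d=0$ being trivial. Put $N=N_{d-1}$, and write $M'$ for the matrix $M$ without its first row and first column.

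We first show that $N+1$ steps suffice to reach a matrix whose first row is zero. Let $r_n$ be the first row of $Y_n$, so $r_0=(1,0,\dots,0)$. Always take for $\lambda_{n,0}$ the first entry of $r_{n-1}M_n$. Whatever the other scalars are, we get $r_n=(0,r_n')$ for $n\ge1$, and
\[
r'_n=r'_{n-1}M'_n-\sum_{1\le i<n}\lambda_{n,i}\,r'_i\qquad(n\ge2).
\]
Choose the remaining scalars by the strategy of dimension $d-1$ against $M'_2,\dots,M'_{N+1}$. Then $r_{N+1}=0$. We call these $N+1$ steps a \emph{block}.

Now play $N+1$ blocks in succession. Let $X_0=Y_0$, and let $X_j$ be the matrix at the end of block $j$. The block turns $X_{j-1}$ into $X_{j-1}Z_j$, where $Z_j$ is a known matrix with zero first row. In its last step we may also subtract multiples of $X_0,\dots,X_{j-1}$, obtaining
\[
X_j=X_{j-1}Z_j-\sum_{i<j}\mu_{j,i}X_i .
\]
All $X_j$ and $Z_j$ have a first row of the shape $(*,0,\dots,0)$. On such matrices $M\mapsto M'$ is a homomorphism of $K$-algebras. Choose the $\mu_{j,i}$ for $j\le N$ by the strategy of dimension $d-1$ against $Z'_1,\dots,Z'_N$. Then $X'_N=0$, so $X_N$ is zero outside its first column. As the first row of $Z_{N+1}$ is zero, $X_NZ_{N+1}=0$.
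\qed\end{proof}

\begin{example}\textit{(Dimension two)}\\
For $M_i=\left(\begin{smallmatrix}a_i&b_i\\c_i&d_i\end{smallmatrix}\right)$ the first block produces $Z_1=(M_1-a_1)(M_2-d_2)-b_1c_2$, where scalars stand for scalar matrices. The second block produces $Z_2$ from $M_3,M_4$ in the same way, and the game ends with $(Z_1-\operatorname{tr}Z_1)Z_2=0$. If $M_1=M_2$, then already $Z_1=0$, which is the Cayley--Hamilton identity.
\end{example}

A hypothesis applies only to variables of the right sort. For mutual recursion we therefore need a restricted version of the game.

\begin{lemma}\label{lem:colour}
Suppose that each position $n\ge0$ has one of $r$ colours, revealed when the position is reached, and that $\lambda_{n,i}$ must be $0$ unless $n$ and $i$ have the same colour. Then we can win in fewer than $(N_d+1)^r$ steps.
\end{lemma}

\begin{proof}
For $r=1$ this is Lemma~\ref{lem:game}. For $r>1$, mark the positions that have the colour of position $0$. In each maximal stretch of unmarked positions, subtract nothing at the first position and run the strategy for $r-1$ colours from there. Within $(N_d+1)^{r-1}$ steps from a marked position with matrix $X$, we either win or arrive at the next marked position with $XZ$, for a known matrix $Z$. At the marked positions, play the strategy of Lemma~\ref{lem:game} against these matrices $Z$. This takes at most $N_d(N_d+1)^{r-1}$ steps.
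\qed\end{proof}

\begin{theorem}\label{thm:complete}\textbf{(completeness for non-expanding specifications)}\\
Every valid goal over a non-expanding polynomial specification has a circular proof. In this proof, \Sim{} only subtracts hypotheses multiplied by polynomials in the parameters.
\end{theorem}

\begin{proof}
All degrees are weighted. Let $K$ be the ring of integer polynomials in the parameters. For a goal $p$ of degree at most $k$ in the calls on $y$, let $[p]_{y,k}$ be the row vector of the coefficients of the monomials of degree $k$ in these calls. Its entries may contain calls on other variables. We pad with zeros, so that its length depends on $k$ but not on the sort of $y$.

\smallskip\noindent\emph{The strategy.}
On each branch we keep the inductive variables on a stack and work on the top one. Deriving on it replaces it by its inductive children. The derived variables are grouped into runs. A \emph{run of degree $k$} is a chain $y_0,\dots,y_n$, each a child of the previous one, such that the goal $g_i$ derived on $y_i$ has degree at most $k$ in $y_i$ and
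\[
[g_i]_{y_i,k}=\rho\,Y_i .
\]
Here $\rho=[g_0]_{y_0,k}$, and $Y_0,\dots,Y_n$ is a play over $K$ by the strategy of Lemma~\ref{lem:colour}, with sorts as colours.

To \emph{start} at the top variable $y$ means the following. If $y$ does not occur in the goal, pop it. Otherwise derive on $y$, opening a run whose degree is that of the goal in $y$. We start at each variable of the original goal when it reaches the top.

Suppose instead that a child $y'$ of $y_n$ reaches the top, where $y_0,\dots,y_n$ is a run of degree $k$. Let $q$ be the current goal. We show below that
\begin{equation}\label{eq:child}
q\text{ has degree at most }k\text{ in }y',\quad\text{and}\quad [q]_{y',k}=\rho\,Y_nM
\end{equation}
for a known matrix $M$ over $K$. Take $M$ as the opponent's next move, and simplify $q$ to
\[
q'=q-\sum_{i\le n}\lambda_{n+1,i}\;g_i[y'/y_i].
\]
The hypotheses with nonzero scalars are available. Their sorts agree, and since $g_i$ was derived we have derived only on descendants of $y_i$. We have $[q']_{y',k}=\rho Y_{n+1}$. If this vector is nonzero, derive on $y'$, extending the run. Otherwise $q'$ has degree less than $k$ in $y'$, and we start at $y'$.

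\smallskip\noindent\emph{Proof of \eqref{eq:child}.}
Each $p_{f,c}$ has degree at most the weight of $f$. So its monomials that attain this degree in $y'$ alone contain no call on a sibling of $y'$. Hence, just after the derivation on $y_n$, the goal has degree at most $k$ in $y'$. Its part $\pi$ of degree $k$ in $y'$ has coefficient vector $\rho Y_nA$, for a matrix $A$ over $K$.

Call the siblings of $y'$ and their descendants \emph{upper} variables. No call in $\pi$ is on an upper variable. Until $y'$ reaches the top, each step derives on an upper variable or subtracts $K$-multiples of hypotheses $g[z'/z]$ with $z'$ upper. If $g$ is $g_n$ or an older goal, this hypothesis does not contain $y'$. Otherwise $g$ is a goal of the same waiting period and $z$ is upper. By induction on the steps, every goal of this period has degree at most $k$ in $y'$, and its part of degree $k$ is $\kappa\pi$ for a known $\kappa\in K$. This gives \eqref{eq:child} with $M=\kappa A$.

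\smallskip\noindent\emph{Termination.}
No goal has larger degree than the original one. By Lemma~\ref{lem:colour}, runs therefore have bounded length. A run opened at a child has smaller degree than the run of its parent. So descendants have bounded depth, and the tree is finite.

A popped variable $z$ never reappears. Indeed, a hypothesis used later comes from a goal $g$ derived on an ancestor $y$ of the variable then on top. If $g$ was derived after the pop, it does not contain $z$, by induction. If it was derived before, then $z$ is a descendant of $y$ by the stack discipline, so $z$ was created after $g$.

When the stack is empty, the goal thus contains no calls. It is valid, because substitution, renaming and $K$-linear combination preserve validity. Hence it is the zero polynomial, and \Red{} closes it.
\qed\end{proof}

Validity was used only in the last paragraph. On an invalid goal the strategy also stops, and by soundness some leaf is then a nonzero polynomial in the parameters. For non-expanding specifications this gives the refutation mechanism asked for in~\cite{ci}. The theorem concerns this particular strategy; we do not claim that the normalization implemented in CIRC finds the same proofs.

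\section{Homogeneous Proofs Fail for Quadratic Recursion}\label{sec:fail}

We now consider $\mathit{SQUARE}$ and follow the branch that always takes the case $a:l$. After $n$ derivations the variables are $a_1,\dots,a_n$ and one list variable. We write $x_0,x_1,x_2$ for the three calls on the latter, and $R_n$ for the ring of polynomials in the parameters of $a_1,\dots,a_n$. We allow rational coefficients, which only enlarges the ideals.

Let $T_n\in R_n[x]$ be the goal produced by the $n$-th derivation, with $T_0=x_0$. Let $G_n$ be the result of simplifying it, that is, the goal derived next. The hypotheses at this depth generate $I_n=\id{G_0,\dots,G_{n-1}}\subseteq R_n[x]$, and \Sim{} preserves the ideal
\[
J_n=I_n+\id{T_n}=I_n+\id{G_n}.
\]
With $u_1,u_2,w_1,w_2$ for the parameters of $a_{n+1}$, we have $I_{n+1}=J_nR_{n+1}[x]$ and
\begin{equation}\label{eq:step}
T_{n+1}=G_n(t^2,u_1t^2,u_2t^2),\qquad t=w_1x_1+w_2x_2 .
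\end{equation}
The branch can be closed at depth $n$ only if $T_n\in I_n$.

We have no control over the choice of $G_n$, so we need a certificate of non-membership that survives every choice. For a $\Q$-linear map $\varphi:R_n\to\Q[\xi]$ and $P\in R_n[x]$, let $\varphi(P)\in\Q[\xi][x]$ be obtained by applying $\varphi$ to the coefficients. Let $\varphi^*(P)\in\Q[\xi]$ be its value at $x=(0,1,\xi)$.

\begin{definition}
A \textbf{witness at depth $n$} is a $\Q$-linear map $\varphi:R_n\to\Q[\xi]$ such that
\begin{quote}
{\rm(W1)} all values of $\varphi$ have degree at most $n$ in $\xi$;\\
{\rm(W2)} $\varphi^*(P)=0$ for all $P\in J_n$;\\
{\rm(W3)} $\varphi(rG_n)\ne0$ for some $r\in R_n$.
\end{quote}
\end{definition}

Thus a witness makes the hypotheses vanish at one point, but does not make the goal vanish identically. Each new hypothesis will cost one degree in $\xi$, while the degree of the goal doubles.

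\begin{lemma}\label{lem:witness}\textbf{(propagation of witnesses)}\\
Suppose that there is a witness at depth $n$ and that every monomial of $G_n$ has degree greater than $n/2$. Then $T_{n+1}\notin I_{n+1}$, and for every choice of $G_{n+1}$ there is a witness at depth $n+1$.
\end{lemma}

\begin{proof}
Let $\varphi$ be the witness, and let $G^{(E)}$ be the component of degree $E$ of $G_n$. Let $D$ be least such that $\varphi(rG^{(D)})\ne0$ for some $r\in R_n$. Replacing $\varphi$ by $s\mapsto\varphi(rs)$ preserves (W1) and (W2), so we may assume that
\[
\varphi(G^{(D)})\neq0,\qquad \varphi(sG^{(E)})=0\quad\text{for all }E<D\text{ and }s\in R_n .
\]
Put $m=2D$; by assumption $m>n$. Since $\varphi(G^{(D)})$ is a nonzero form in $x$, there are $c_1,c_2\in\Q$ such that the element $g=G^{(D)}(1,c_1,c_2)$ of $R_n$ satisfies $\varphi(g)\ne0$.

For $0\le j\le m$ define $\psi_j:R_{n+1}\to\Q[\xi]$ as follows. Substitute $c_1,c_2$ for $u_1,u_2$, take the coefficient of $w_1^{m-j}w_2^j$, divide by $\binom mj$, and apply $\varphi$. The values of $\psi_j$ have degree at most $n$. The substitution and the extraction of a coefficient map $I_{n+1}$ into $J_n$, so
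\begin{equation}\label{eq:old}
\psi_j^*(P)=0\quad\text{for all }P\in I_{n+1}.
\end{equation}

By \eqref{eq:step}, $T_{n+1}=\sum_EG^{(E)}(1,u_1,u_2)\,t^{2E}$. Multiply by any $r\in R_{n+1}$ and apply $\psi_j$. The terms with $E<D$ vanish by the choice of $D$. Those with $E>D$ vanish because their degree in $w_1,w_2$ exceeds $m$. Writing $r_0\in R_n$ for the value of $r$ at $u=c$, $w=0$, we get
\begin{equation}\label{eq:new}
\psi_j(rT_{n+1})=\varphi(r_0g)\,x_1^{m-j}x_2^j,\qquad \psi_j^*(rT_{n+1})=\varphi(r_0g)\,\xi^j .
\end{equation}
In particular $\psi_0^*(T_{n+1})=\varphi(g)\ne0$. With \eqref{eq:old} this shows $T_{n+1}\notin I_{n+1}$.

Now put $\varphi_j=\psi_{j+1}-\xi\,\psi_j$ for $0\le j<m$. These maps satisfy (W1) at depth $n+1$. By \eqref{eq:old} and \eqref{eq:new}, $\varphi_j^*$ vanishes on $I_{n+1}$ and on all $rT_{n+1}$. Multiplying a polynomial by a monomial in $x$ multiplies its image by the value of that monomial at $(0,1,\xi)$. So every $\varphi_j$ satisfies (W2).

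Suppose that none of them satisfies (W3). Write $T_{n+1}=P+h$ with $P\in\id{G_{n+1}}$ and $h\in I_{n+1}$. Then $\varphi_j(P)=0$ for all $j$, and hence
\[
\psi_m(P)=\xi^m\,\psi_0(P)\quad\text{in }\Q[\xi][x].
\]
The left side has degree at most $n<m$ in $\xi$, which forces $\psi_0(P)=0$. But $\psi_0^*(P)=\psi_0^*(T_{n+1})\ne0$ by \eqref{eq:old} and \eqref{eq:new}. This contradiction shows that some $\varphi_j$ is a witness.
\qed\end{proof}

\begin{theorem}\label{thm:fail}\textbf{(incompleteness for quadratic recursion)}\\
The valid goal $f_0(l)$ of $\mathit{SQUARE}$ has no circular proof in which, for every $n$, all monomials of the goal $G_n$ derived at depth $n$ have degree greater than $n/2$. In particular, it has no homogeneous circular proof.
\end{theorem}

\begin{proof}
We have $I_0=0$, and $G_0$ is a nonzero constant multiple of $x_0$. So $T_0\notin I_0$, and the inclusion $\Q\to\Q[\xi]$ is a witness at depth $0$. By Lemma~\ref{lem:witness}, $T_n\notin I_n$ at every depth, and the branch is never closed.

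For homogeneous proofs we show in the same induction that $\deg G_n\ge2^n>n/2$. If this holds up to $n$, then $T_{n+1}$ is a form of degree at least $2^{n+1}$ outside the homogeneous ideal $I_{n+1}$. Hence the form $G_{n+1}$ lies in $I_{n+1}+\id{T_{n+1}}$ but not in $I_{n+1}$. Its degree is therefore at least that of $T_{n+1}$.
\qed\end{proof}

The theorem covers the usual ways of simplifying a polynomial. A rewriting step subtracts a monomial multiple of a hypothesis that shares a monomial with the goal. If both are forms, the result is a form, however the hypothesis is oriented. The same holds for reduction by a reduced Gr\"obner basis of the hypotheses, in any monomial order, since such a basis consists of forms. By \eqref{eq:step}, \Der{} also maps forms to forms.

\begin{corollary}\label{cor:limit}
Let $\delta\ge1$, and consider the polynomial specifications on lists in which every $f(a:l)$ is defined by a form of degree $\delta$. Homogeneous circular induction proves all valid forms in one list variable, over all these specifications, if and only if $\delta=1$.
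\end{corollary}

\begin{proof}
For $\delta=1$, in the proof given by Theorem~\ref{thm:complete} every goal with a list variable is zero or a form of the original degree, and the other goals contain no calls. For $\delta\ge2$, replace $t^2$ by $t^\delta$ in $\mathit{SQUARE}$. The proofs of Lemma~\ref{lem:witness} and Theorem~\ref{thm:fail} apply with $m=\delta D$.
\qed\end{proof}

\section{Induction without Simplification}\label{sec:newton}

The calculus of~\cite{ci} is strengthened there by admitting further instances of a goal as special hypotheses. We ask whether a still more generous choice of instances could take the place of \Sim. The following definition allows any well-founded choice.

\begin{definition}
An \textbf{induction scheme} for a goal $p(l)$ on lists is a finite set of cases. A case consists of a pattern $a_1:\dots:a_n:\nil$ or $a_1:\dots:a_n:l$ with distinct variables, and a finite set of list terms over these variables, its hypotheses. We require that
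\begin{enumerate}
\item every list is an instance of a pattern;
\item there is no infinite sequence of lists in which each step leads from an instance of a pattern to the corresponding instance of one of its hypotheses;
\item in each case, with its variables frozen, $p$ at the pattern follows by equational deduction from $p$ at the hypotheses.
\end{enumerate}
\end{definition}

A hypothesis may omit, permute and repeat elements. To analyse $\mathit{NEWTON}_k$, work with series modulo $\tau^{k+1}$. Let $E=\sum_je_j\tau^j$ and $P=\sum_{j\ge1}(-1)^jp_j\tau^j$, so that $\sum_j\nu_j\tau^j=\tau E'+EP$. Prefixing an element of value $v$ replaces $E$ by $(1+v\tau)E$ and $P$ by $P-v\tau/(1+v\tau)$. It therefore multiplies $\sum_j\nu_j\tau^j$ by $1+v\tau$, that is,
\begin{equation}\label{eq:newton}
\nu_j(a:l)=\nu_j(l)+v(a)\,\nu_{j-1}(l).
\end{equation}
Write $v_i=v(a_i)$, $v_T=\prod_{i\in T}v_i$ and $[n]=\{1,\dots,n\}$. The \emph{parity vector} of a list term over $a_1,\dots,a_n,l$ is the vector in $\F_2^n$ that counts the occurrences of each $a_i$ modulo $2$. Let $\mathbf 1=(1,\dots,1)$.

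\begin{lemma}\label{lem:parity}
Let $\mathcal S$ be a set of list terms over $a_1,\dots,a_n,l$ that end in $l$. Suppose that a polynomial $c\in\F_2[b_1,\dots,b_n]$ of degree less than $k$ vanishes at their parity vectors, and that $c(\mathbf 1)=1$. Then $\nu_k(a_1:\dots:a_n:l)\notin\id{\nu_k(s)\mid s\in\mathcal S}$.
\end{lemma}

\begin{proof}
We may assume that $c=\sum_{|T|<k}c_T\prod_{i\in T}b_i$ is multilinear. In the ring $\F_2[v_1,\dots,v_n]/\id{v_1^2,\dots,v_n^2}$ assign the values
\[
e_1(l)=\dots=e_k(l)=0,\qquad p_{k-j}(l)=\sum_{|T|=j}c_T\,v_{[n]\setminus T}\quad(0\le j<k).
\]
Then $\nu_i(l)=p_i(l)$ for $1\le i\le k$. In this ring $(1+v_i\tau)^2=1$. So if $s$ ends in $l$ and its parity vector $b$ has support $S$, then \eqref{eq:newton} gives
\[
\nu_k(s)=\sum_{T\subseteq S,\ |T|<k}v_T\,\nu_{k-|T|}(l)=\sum_{T\subseteq S,\ |T|<k}c_T\,v_{[n]}=c(b)\,v_{[n]} .
\]
This is zero for $s\in\mathcal S$ and nonzero for $s=a_1:\dots:a_n:l$.
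\qed\end{proof}

\begin{theorem}\label{thm:newton}\textbf{(the cost of omitting simplification)}\\
Consider the goal $\nu_k(l)$ of $\mathit{NEWTON}_k$, where $k\ge1$.
\begin{enumerate}
\item It has a circular proof with $k$ applications of \Der{} and $k$ uses of a hypothesis.
\item If $k\ge2$, it has no circular proof without \Sim.
\item Every induction scheme for it has a case with at least $2^k-1$ hypotheses, and some scheme has $2^k-1$ hypotheses in total.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $G_j=v_1\cdots v_j\,\nu_{k-j}(l)$. By \eqref{eq:newton}, deriving $G_j$ gives $0$ in the case $\nil$ and $G_j+G_{j+1}$ in the other case. Subtract the hypothesis $G_j$. The process ends with $G_k=0$.

2. At depth $0$ the goal is nonzero and there are no hypotheses. At depth $n\ge1$ the goal is $\nu_k(a_1:\dots:a_n:l)$, and the hypotheses are the $\nu_k(a_1:\dots:a_i:l)$ with $i<n$. Apply Lemma~\ref{lem:parity} with $c=b_n$.

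3. Some pattern $a_1:\dots:a_n:l$ has no hypothesis that contains all its variables. Otherwise, from a list longer than all patterns ending in $\nil$, we could pass to hypotheses forever without decreasing the length. Fix such a case. Its hypotheses ending in $\nil$ give the zero polynomial, and the others have parity vectors different from $\mathbf 1$. By Lemma~\ref{lem:parity} it suffices to prove the following claim for $j=k-1$: for any set $B\subseteq\F_2^n\setminus\{\mathbf1\}$ with $|B|\le2^{j+1}-2$, some polynomial of degree at most $j$ is $0$ on $B$ and $1$ at $\mathbf 1$.

If $B$ is empty, as it is for $j=0$, take the constant $1$. Otherwise consider the functions $1+\sum_i\beta_i(1+b_i)$ for $\beta\in\F_2^n$. All are $1$ at $\mathbf 1$. Each point of $B$ is a zero of exactly half of them, and the one with $\beta=0$ has no zero. So one of them vanishes on more than half of $B$, leaving at most $2^j-2$ points. Multiply it by the polynomial that induction on $j$ gives for these points.

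For the upper bound, take the patterns $a_1:\dots:a_n:\nil$ with $n<k$, without hypotheses, and the pattern $a_1:\dots:a_k:l$. For $S\subseteq[k]$ let $s_S$ list the $a_i$ with $i\in S$ in order, followed by $l$. The hypotheses of the last pattern are the shorter lists $s_S$ with $S\ne[k]$. We have $\nu_k(s_S)=\sum_{T\subseteq S}v_T\,\nu_{k-|T|}(l)$, and inclusion--exclusion gives
\[
\sum_{S\subseteq[k]}(-1)^{k-|S|}\,\nu_k(s_S)=v_{[k]}\,\nu_0(l)=0 .
\]
So the goal at the pattern follows from the $2^k-1$ hypotheses.
\qed\end{proof}

Lemma~\ref{lem:parity} with $c=b_1$ also shows that, for $k\ge2$, $\nu_k$ does not follow from its instances at proper tails, however many elements are exposed. Together with Theorem~\ref{thm:fail}, this makes circular induction with rewriting incomparable to structural induction on the goal itself with case distinctions.

\section{Related Work}\label{sec:related}

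We discuss first the limits known for inductive provers, and then the classes on which they are known to succeed.

\subsection{Unprovability results}

\paragraph{Induction on a fixed formula.}
The closest work is that of Hetzl and Wong~\cite{hw}. Among other results, they fix an arithmetical formula and separate several notions of its being inductive. Section~\ref{sec:newton} takes the same viewpoint. It ranges over all cover sets~\cite{zkk} and well-founded orders, and obtains an exact count of hypotheses. Theorem~\ref{thm:fail} goes beyond a fixed formula, since the prover chooses each new induction formula among all equivalent equations that satisfy the degree condition.

\paragraph{Bounds on the shape of induction formulas.}
Hetzl and Vierling bound saturation provers~\cite{hv-skolem} and clause set cycles~\cite{hv-csc} by weak theories of induction. For lists they separate step sizes and show that quantifier-free induction does not prove right cancellation of concatenation~\cite{hv-lists}. A bound by such a theory cannot give Theorem~\ref{thm:fail}, whose goal follows by induction on a single equation and a case distinction. For the same reason, our theorem is specific to the frozen hypotheses of~\cite{ci}. It makes no claim about cyclic systems such as CycleQ~\cite{cycleq}, whose hypotheses may be instantiated with compound terms.

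\subsection{Decision procedures and algebraic methods}

\paragraph{Decidable induction.}
Kapur and Subramaniam~\cite{ks}, Giesl and Kapur~\cite{gk}, and Falke and Kapur~\cite{fk06,fk12} give syntactic conditions on definitions and conjectures under which cover-set or rewriting induction is a decision procedure. Theorem~\ref{thm:complete} is a result of this kind over commutative rings. It constrains only the definitions, and admits every polynomial equation between the defined functions.

\paragraph{Polynomial ideals.}
Kauers proves identities of recurrent sequences by lengthening the induction step until an algebraic membership test succeeds~\cite{k07}, and treats identities in arbitrarily many variables~\cite{k04}; see~\cite{bs} for recent work on such sequences. Seidl, Maneth and Kemper~\cite{smk} decide equivalence of polynomial recursions on trees by searching for an invariant ideal, that is, for a set of lemmas. We do not claim decidability as new. What Theorem~\ref{thm:complete} adds is that no strengthening of the goal is needed for non-expanding specifications.

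\paragraph{Sources of the techniques.}
Noetherianity of OI-modules~\cite{nr} implies that a long enough product of matrices over a commutative ring is a linear combination of its proper ordered subproducts. Lemma~\ref{lem:game} has to achieve this with only one new combination per step, chosen before the later matrices are known. Linear functionals are standard certificates of non-membership, for instance in Nullstellensatz lower bounds~\cite{buss}. The additional ingredient in Lemma~\ref{lem:witness} is the degree bound (W1), which lets the certificate survive simplification. The claim about $B$ in the proof of Theorem~\ref{thm:newton} is a form of the classical minimum distance bound for Reed--Muller codes~\cite{ms}.

\subsection{Summary}

Table~\ref{tab:summary} collects what is proved here about the three forms of the calculus.

\begin{table}[ht]
\centering
\caption{Circular induction on polynomial goals, with equational deduction over commutative rings.}
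\label{tab:summary}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{lll}
\toprule
Simplification & Linear recursion & Quadratic recursion\\
\midrule
None & incomplete (Theorem~\ref{thm:newton}, affine equations) & incomplete (Theorem~\ref{thm:fail})\\
Homogeneous & complete for forms on lists (Corollary~\ref{cor:limit}) & incomplete (Theorem~\ref{thm:fail})\\
Unrestricted & complete (Theorem~\ref{thm:complete}) & open\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

Simplifying a goal before freezing it is enough to prove every valid polynomial identity of a non-expanding specification, and it can replace exponentially many induction hypotheses. As long as goals stay homogeneous, this completeness ends at degree two, on a goal that ordinary induction proves at once.

Two questions remain. We do not know whether \Sim{} becomes complete for quadratic recursion if it may add terms of very low degree to a goal. We also do not know the true length of the matrix game, for which Lemma~\ref{lem:game} gives a doubly exponential upper bound.

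\begin{thebibliography}{99}
\bibitem{bs} J.~P. Bell, Y. Sun. Dynamical sequences: closure properties and automatic identity proving. arXiv:2602.07576, 2026.
\bibitem{buss} S.~R. Buss. Lower bounds on Nullstellensatz proofs via designs. In \emph{Proof Complexity and Feasible Arithmetics}, AMS, 1998.
\bibitem{fk06} S. Falke, D. Kapur. Inductive decidability using implicit induction. LPAR 2006.
\bibitem{fk12} S. Falke, D. Kapur. Rewriting induction + linear arithmetic = decision procedure. IJCAR 2012.
\bibitem{gk} J. Giesl, D. Kapur. Decidable classes of inductive theorems. IJCAR 2001.
\bibitem{hv-skolem} S. Hetzl, J. Vierling. Induction and Skolemization in saturation theorem proving. arXiv:2105.07734, 2021.
\bibitem{hv-csc} S. Hetzl, J. Vierling. Unprovability results for clause set cycles. arXiv:2110.03246, 2021.
\bibitem{hv-lists} S. Hetzl, J. Vierling. Quantifier-free induction for lists. arXiv:2305.08682, 2023.
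\bibitem{hw} S. Hetzl, T.~L. Wong. Some observations on the logical foundations of inductive theorem proving. \emph{Logical Methods in Computer Science}, corrected version, 2018. arXiv:1704.01930.
\bibitem{cycleq} E. Jones, C.-H.~L. Ong, S. Ramsay. CycleQ: an efficient basis for cyclic equational reasoning. PLDI 2022.
\bibitem{ks} D. Kapur, M. Subramaniam. Extending decision procedures with induction schemes. CADE 2000.
\bibitem{k04} M. Kauers. Computer proofs for polynomial identities in arbitrary many variables. ISSAC 2004.
\bibitem{k07} M. Kauers. An algorithm for deciding zero equivalence of nested polynomially recurrent sequences. \emph{ACM Transactions on Algorithms} 3(2), 2007.
\bibitem{ci} D. Lucanu, G. Ro\c{s}u, E. Goriac, G. Caltais. Circular induction. arXiv:2605.24968, 2026.
\bibitem{ms} F.~J. MacWilliams, N.~J.~A. Sloane. \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.
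\bibitem{nr} U. Nagel, T. R\"omer. FI- and OI-modules with varying coefficients. \emph{Journal of Algebra} 535, 2019.
\bibitem{smk} H. Seidl, S. Maneth, G. Kemper. Equivalence of deterministic top-down tree-to-string transducers is decidable. FOCS 2015. arXiv:1503.09163.
\bibitem{zkk} H. Zhang, D. Kapur, M.~S. Krishnamoorthy. A mechanizable induction principle for equational specifications. CADE 1988.
\end{thebibliography}

\end{document}
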